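\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Loss}{\mathop{\mathrm{Loss}}\nolimits}
\newcommand{\G}{\mathfrak G}
\newcommand{\calE}{\mathcal E}
\newcommand{\calS}{\mathcal S}
\newcommand{\calR}{\mathcal R}
\newcommand{\eps}{\varepsilon}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{protocol}{Protocol}

\title{Order-Independent Prediction of Packs\\ of Unknown Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In prediction of packs, outcomes are withheld until a whole group of
predictions has been made. With $N$ experts, an $\eta$-mixable loss and
packs of size at most $K$, regret $K\ln N/\eta$ is achievable without
depending on the order of items in a pack. It is also achievable without
knowing pack sizes in advance. We show that it is not achievable under both
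restrictions, and we find the price for every mixable game. Up to an
arbitrarily small multiple of $K$, an extra term $K\phi(K)$ suffices for all
$N$ exactly when a series $\sum_K h(\phi(K))$ converges, where $h$ is a
geometric modulus of the game. For the logarithmic loss the criterion is a
Kraft inequality and the price is about $K\ln K$.
\end{abstract}

\section{Introduction}

This paper is concerned with prediction with expert advice when outcomes
arrive in packs. The learner predicts the items of a pack, such as the prices
of the houses sold in one month, and receives the outcomes when the pack is
over. Its regret is its cumulative loss minus that of an expert.

Adamskiy, Bellotti, Dzhamtyrova and Kalnishkan \cite{ABDK} adapted Vovk's
Aggregating Algorithm \cite{Vov90,Vov98} to this problem. For an
$\eta$-mixable game, $N$ experts and packs of size at most $K$, they obtained
the optimal regret $K\ln N/\eta$. The older method of parallel copies
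\cite{WO,JGS} has the same bound. The advantage claimed for the new
algorithms is that their loss is unaffected by the order of items within a
pack.

Parallel copies have an advantage of their own: they need not know how long
a pack will be. This matters, since on the first day of a month nobody knows
how many houses will be sold. We ask what regret is possible for a strategy
with both properties, one that is order-independent and finds out the size of
a pack only when the pack ends.

The algorithm AAP-incremental of \cite{ABDK} has both properties, and
Theorem~4 of that paper asserts the bound $K\ln N/\eta$ for it. We show that
the assertion fails for the algorithm as written, and that no other algorithm
with both properties can restore it. The true bounds have the form
\[
K\left(\frac{\ln N}{\eta}+\phi(K)\right)+O(1),
\]
where $K$ is the largest pack size so far. We associate with every mixable
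game a function $h$, its \emph{insurance modulus}. Our main result is that,
up to adding an arbitrarily small constant to $\phi$, such bounds are
attainable for all $N$ if and only if $\sum_K h(\phi(K))<\infty$.

For the square loss on an interval of length $W$, the best $\phi$ is the
constant $W^2$. For the logarithmic loss we describe all attainable bounds up
to an additive constant. If $f(K)/K$ is non-decreasing, then $f(K)+O(1)$ is
attainable if and only if
\[
\sum_{K=1}^\infty e^{-f(K)/K}<\infty .
\]
In effect, the learner pays for a code word for $K$ on each of $K$ items.
Intermediate prices, of order $K(\ln K)^{1/\alpha}$, occur for other games.

The series has an informal explanation. An expert who trails by $L$ may
overtake the leader in a single pack of size about $L$, so the learner must
stay insured against this. While packs remain short and the expert keeps
losing, the learner pays a premium for each new unit of $L$. The premiums
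must have a finite sum.

The closest recent work is by Qiao and Wu \cite{QW}, who compare learners
that know the batch lengths with learners that do not. For bounded losses
without curvature they find that both have regret governed by the Euclidean
norm of the sequence of lengths, so ignorance costs at most a constant factor
in their bounds. An unknown pack size also resembles an unknown Lipschitz
constant. In that problem Cutkosky and Boahen \cite{CB} derive lower bounds
from the threat of one large gradient, while Cutkosky \cite{Cut} and
Mhammedi, Koolen and van Erven \cite{MKE} derive upper bounds by clipping
gradients. Clipping accounts for an extra term of order $K$ when losses are
bounded. It gives no bound in terms of $K$ alone for the logarithmic loss.

We borrow the threat of one large step, the use of a mixture over learning
rates \cite{KE}, and the normalisation of weights by a shift \cite{AB}. To
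our knowledge, the modulus, the substitution rule built on it and the
matching bounds are new.

The paper is organised as follows. Section~\ref{s:prelim} recalls
mixability. Section~\ref{s:packs} states the protocol, examines
AAP-incremental and defines the modulus. The algorithms are given in
Section~\ref{s:alg}. Section~\ref{s:lower} proves the lower bound and the
criterion, which Section~\ref{s:examples} applies to specific games.

\section{Preliminaries}
\label{s:prelim}

\subsection{Games}

A game $\G=\langle\Omega,\Gamma,\lambda\rangle$ consists of outcomes
$\Omega$, predictions $\Gamma$ and a loss function
$\lambda:\Gamma\times\Omega\to[0,+\infty)$. Losses are finite but need not be
bounded. A \emph{superprediction} is a function $g:\Omega\to[0,+\infty)$ such
that $g\ge\lambda(\gamma,\cdot)$ for some $\gamma\in\Gamma$. We denote the
set of superpredictions by $\Sigma$. Operations on functions are pointwise.

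We assume that $\Sigma$ is \emph{closed}: a finite pointwise limit of a
sequence of superpredictions is a superprediction. For example, take any game
with a compact prediction space and a $[0,+\infty]$-valued loss continuous in
$\gamma$, and delete the predictions that can suffer infinite loss. The
resulting game is closed.

In the ordinary protocol, experts $\calE_1,\ldots,\calE_N$ announce
predictions, the learner $\calS$ announces its own, the outcome is revealed,
and this is repeated. Strategies of the learner are deterministic. The
experts and the outcomes are controlled by nature. We write $\Loss_T$ for the
cumulative loss after $T$ trials and
\[
R_T^n=\Loss_T(\calS)-\Loss_T(\calE_n)
\]
for the regret against $\calE_n$.

\subsection{Aggregating Algorithm}

A constant $C>0$ is \emph{admissible} for a learning rate $\eta>0$ if, for
every finite collection $g_1,\ldots,g_N\in\Sigma$ and every distribution $w$,
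\begin{equation}
\label{e:mix}
-\frac C\eta\ln\sum_{n=1}^N w_ne^{-\eta g_n}\in\Sigma .
\end{equation}
The game is \emph{$\eta$-mixable} if $C=1$ is admissible. We then call
(\ref{e:mix}) the \emph{mixture} of the $g_n$. By Jensen's inequality the
mixture is at most $\sum_nw_ng_n$, so $\Sigma$ is convex.

Except in Theorem~\ref{t:plain}, we assume that the game is mixable and that
there is a largest such learning rate, which we denote by $\eta$. By
closedness, this excludes only those mixable games that are mixable at every
rate. The Aggregating Algorithm has regret at most $\ln N/\eta$ in the
ordinary protocol. Its optimality for each fixed $N$ is due to Watkins (see
\cite[Appendix~A]{VZ}). We include a proof under our assumptions.

\begin{proposition}
\label{p:watkins}
For every strategy in the ordinary protocol with $N\ge1$ experts, the
supremum $V$ of $\max_nR^n_T$ over all plays and all $T\ge0$ is at least
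$\ln N/\eta$.
\end{proposition}

\begin{proof}
Otherwise there is $\eta'>\eta$ with $e^{\eta'V}<N$. Put
$u_n=e^{\eta'R^n_T}$ and let $s\ge N$ be the supremum of $\sum_nu_n$. Choose
a sequence of histories along which $u$ converges to some $u^*$ with
$\sum_nu_n^*=s$. Every $u^*_n$ is less than $s$, so
$\theta=u^*_m/s\in(0,1)$ for some $m$.

After each of these histories let $\calE_m$ predict $\gamma'$ and let the
other experts predict $\gamma''$. Denote the two loss functions by $g'$ and
$g''$. By the definition of $s$, the learner's reply $\gamma$ satisfies
\[
e^{\eta'\lambda(\gamma,\cdot)}
\Bigl(u_me^{-\eta'g'}+\sum_{n\ne m}u_ne^{-\eta'g''}\Bigr)\le s .
\]
In the limit we get
$-\frac1{\eta'}\ln\bigl(\theta e^{-\eta'g'}+(1-\theta)e^{-\eta'g''}\bigr)
\in\Sigma$. By monotonicity this holds for all $g',g''\in\Sigma$. Iterating
gives the same statement for a dense set of weights in place of $\theta$,
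and closedness gives it for all weights. So the game is $\eta'$-mixable,
contrary to the choice of $\eta$.
\end{proof}

\section{Prediction of Packs of Unknown Size}
\label{s:packs}

\subsection{Protocol}

We use the variant of the protocol of \cite{ABDK} in which the items of a
pack come one at a time.

\begin{protocol}~
\label{pr:packs}
{\tt
\begin{tabbing}
\quad\=\quad\=\quad\=\kill
FOR $t=1,2,\ldots$\\
\> nature chooses $K_t\ge1$ and keeps it secret\\
\> FOR $k=1,\ldots,K_t$\\
\>\> experts announce $\gamma^1_{t,k},\ldots,\gamma^N_{t,k}\in\Gamma$\\
\>\> learner announces $\gamma_{t,k}\in\Gamma$\\
\> ENDFOR\\
\> nature ends the pack and reveals $\omega_{t,1},\ldots,\omega_{t,K_t}$\\
ENDFOR
\end{tabbing}}
\end{protocol}

An \emph{item} is a vector of experts' predictions together with an outcome.
Now $\Loss_T$ is the sum of losses over all items of the first $T$ packs. We
put $K^{\max}_T=\max(1,K_1,\ldots,K_T)$.

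A strategy is \emph{order-independent} if permuting the items inside packs
never changes $\Loss_T(\calS)$. A function $f:\{1,2,\ldots\}\to[0,+\infty)$
is \emph{attainable} for $N$ experts if some order-independent strategy in
Protocol~\ref{pr:packs} guarantees
\[
R^n_T\le f(K_T^{\max})\qquad\text{for all $n$ and all $T\ge0$.}
\]

\subsection{The Incremental Algorithm}

Throughout pack $t$, AAP-incremental predicts by (\ref{e:mix}) with weights
proportional to $p_n\exp(-\eta\Loss_{t-1}(\calE_n)/K^{\max}_{t-1})$, where
$p$ is a prior. It is order-independent.

Consider the binary logarithmic loss with $\eta=C=1$ and two experts of equal
prior weight. Expert $\calE_1$ always gives the outcome 1 probability $q$,
and $\calE_2$ always gives it probability $1-q$. Let the first pack have the
single outcome 0 and let the second have the outcomes 1, 1.

The learner loses $\ln2$ on the first pack, and its weights become $(1-q,q)$.
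On both items of the second pack it gives the outcome 1 probability
$2q(1-q)$. Therefore
\[
R^2_2=\ln2-2\ln\bigl(2q(1-q)\bigr)+\ln q+2\ln(1-q)=\ln\frac1{2q}.
\]
This is unbounded as $q\to0$, whereas Theorem~4 of \cite{ABDK} promises
$2\ln2$. (We refer to the 2017 arXiv text.)

The proof given there assumes that the weights for pack $t$ are computed
with $K^{\max}_t$. With that change the theorem is correct, but the learner
must then be told $K_t$ before the pack starts.

\subsection{Insurance}

Suppose that the learner intends to suffer the loss $g$, but must never lose
more than $y$ in excess of an alternative $g^*$. It is willing to move a
fraction $\eps$ of the way from $g$ to $g^*$. We measure how large this
fraction has to be.

For $y\ge0$, the \emph{insurance modulus} $h(y)$ is the least $\eps\in[0,1]$
such that
\begin{equation}
\label{e:modulus}
\min\bigl\{(1-\eps)g+\eps g^*,\;g^*+y\bigr\}\in\Sigma
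\qquad\text{for all }g,g^*\in\Sigma .
\end{equation}
The value $\eps=1$ always satisfies (\ref{e:modulus}), and the set of pairs
$(\eps,y)$ satisfying it is closed. So the least value exists. It is enough
to check (\ref{e:modulus}) when $g$ and $g^*$ are loss functions of
predictions.

\begin{lemma}
\label{l:modulus}
The function $h$ is non-increasing and right-continuous. For $y,s\ge0$ we
have $h(y+s)\le e^{-\eta s}h(y)$. In particular, $h(y)\le e^{-\eta y}$.
\end{lemma}

\begin{proof}
Monotonicity is clear, and right-continuity follows from the closedness just
noted. Let $g'$ be the minimum in (\ref{e:modulus}) with $\eps=h(y)$. Form
the mixture of $g'$ and $g$ with weights $\theta=e^{-\eta s}$ and $1-\theta$.
It is at most $g'+s\le g^*+y+s$. It is also at most
$\theta g'+(1-\theta)g\le(1-\theta\eps)g+\theta\eps g^*$. So
$(\theta\eps,y+s)$ satisfies (\ref{e:modulus}).
\end{proof}

\section{Algorithms for Packs of Unknown Size}
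\label{s:alg}

In the constructions and proofs of this section we take $\eta=1$. The general
case follows on multiplying $\lambda$ and $\phi$ by $\eta$.

\subsection{A Common Scheme}

The parameters are a prior $p_1,\ldots,p_N>0$, a number $\kappa\in(0,1/2]$, a
non-decreasing function $\phi:\{1,2,\ldots\}\to[0,+\infty)$, and a sequence
$h_1\ge h_2\ge\ldots\ge0$ with $H=\sum_jh_j<\infty$. Put
$\mu_j=h_j-h_{j+1}$. Then $\sum_{j\ge K}\mu_j=h_K$ and $\sum_jj\mu_j=H$.

We need two auxiliary functions,
\[
\sigma(u)=\begin{cases}e^u,&u\le0,\\1+u,&u\ge0,\end{cases}
\qquad
\rho(u)=\begin{cases}(1-u)e^u,&u\le0,\\1,&u\ge0.\end{cases}
\]
Note that $\sigma'(u)=\min(1,e^u)\le\sigma(u)$, that $\rho$ is
non-decreasing with values in $(0,1]$, and that $\rho(u)\le2\sigma'(u/2)$.
Define
\begin{align*}
a_K(x)&=e^{x/K-\phi(K)},&
y_K(x)&=\inf_{j\ge K}\bigl[\phi(j)-\ln\rho(x/j)\bigr],\\
b_K(x)&=\frac2{\kappa^2}\sum_{j\ge K}\mu_j\,\sigma'\Bigl(\frac x{2j}\Bigr),&
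B_K(x)&=\frac2{\kappa^2}\sum_{j\ge K}2j\mu_j\,\sigma\Bigl(\frac x{2j}\Bigr),
\end{align*}
and $\Psi_K=Ka_K+B_K$. The derivative $\Psi_K'=a_K+b_K$ is continuous and
increases strictly from $0$ to $+\infty$. Also $\Psi_K\ge K\Psi'_K$.

For every $x$, the quantity $\sigma'(x/(2i))$ is non-decreasing in $i$.
Hence, for all $j\ge K$,
\begin{equation}
\label{e:cover}
h_j\,\rho(x/j)\le2h_j\,\sigma'\Bigl(\frac x{2j}\Bigr)
\le2\sum_{i\ge j}\mu_i\,\sigma'\Bigl(\frac x{2i}\Bigr)\le\kappa^2b_K(x).
\end{equation}

Both of our algorithms follow the scheme below. They differ in the sequence
$h_j$ and in the way they carry out line (6).

\begin{protocol}~
\label{pr:scheme}
{\tt
\begin{tabbing}
(10)\=\quad\=\quad\=\quad\=\kill
(1) \> FOR $t=1,2,\ldots$\\
(2) \>\> let $K=K^{\max}_{t-1}$ and $L_n=\Loss_{t-1}(\calE_n)$\\
(3) \>\> find $c$ with $\sum_np_n\Psi'_K(c-L_n)=1$; let $x_n=c-L_n$\\
(4) \>\> let $\alpha_n=a_K(x_n)$, $\beta_n=b_K(x_n)$, $z_n=y_K(x_n)$\\
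(5) \>\> FOR each item of the pack\\
(6) \>\>\> predict by a fixed rule from $\alpha,\beta,z$\\
    \>\>\> and the experts' predictions for this item\\
(7) \>\> ENDFOR\\
(8) \>\> observe the outcomes\\
(9) \> ENDFOR
\end{tabbing}}
\end{protocol}

The past enters only through the experts' cumulative losses and the maximum
size. Every such algorithm is therefore order-independent.

\begin{lemma}
\label{l:potential}
Suppose that on each item the learner is charged a number such that the
differences $r_n$ between this number and the losses of the experts satisfy
\begin{align}
\sum_np_n\bigl[\alpha_n(e^{r_n}-1)+2\beta_n(e^{r_n/2}-1)\bigr]&\le0,
\label{e:A}\\
\sum_np_n\bigl(e^{-z_n}+\kappa\beta_n\bigr)e^{r_n}&\le1+4\kappa.
\label{e:B}
\end{align}
Then, with $K=K_T^{\max}$, the total charge $\Lambda_T$ satisfies, for all
$n$ and $T$,
\[
\Lambda_T\le\Loss_T(\calE_n)
+K\Bigl(\ln\frac1{p_n}+\phi(K)+4\kappa\Bigr)+\frac{4H}{\kappa^3}.
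\]
\end{lemma}

\begin{proof}
Consider the potential
\[
V_t=\min_{c\in\mathbb R}\Bigl[\Lambda_t-c
+\sum_np_n\Psi_{K^{\max}_t}\bigl(c-\Loss_t(\calE_n)\bigr)\Bigr].
\]
The minimiser $c_t$ is the number found in line (3) before pack $t+1$. Taking
$c=0$ shows that $V_0\le1+4H/\kappa^2$.

Let pack $t$ have size $k$ and let $K=K^{\max}_{t-1}$. From now on $r_n$
denotes the average of the differences over this pack. By convexity,
(\ref{e:A}) and (\ref{e:B}) hold for these averages. Substituting
$c=c_{t-1}+\Lambda_t-\Lambda_{t-1}$ in the definition of $V_t$ gives
\begin{equation}
\label{e:step}
V_t-V_{t-1}\le\sum_np_n\bigl[\Psi_{\max(K,k)}(x_n+kr_n)-\Psi_K(x_n)\bigr].
\end{equation}

The function $\ln\sigma'$ is non-decreasing and 1-Lipschitz. Integrating
gives $\sigma(u+v)\le\sigma(u)+\sigma'(u)(e^v-1)$ for all real $u$ and $v$.
Moreover, $m(e^{v/m}-1)$ is non-increasing in $m>0$. Applying these two facts
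to each term of $B_J$, we get
\begin{equation}
\label{e:Bstep}
B_J(x+kr)\le B_J(x)+2k\,b_J(x)(e^{r/2}-1)\qquad\text{for }J\ge k .
\end{equation}

First suppose that $k\le K$. Then
$Ka_K(x+kr)\le Ka_K(x)+ka_K(x)(e^r-1)$. Together with (\ref{e:Bstep}) for
$J=K$ and (\ref{e:A}), this gives $V_t\le V_{t-1}$.

Now suppose that $k=K+\Delta$ with $\Delta>0$. We have
\[
ke^{x/k}-Ke^{x/K}=\int_K^k\Bigl(1-\frac xs\Bigr)e^{x/s}\,ds
\le\Delta\,\rho(x/k).
\]
Multiply by $e^{r-\phi(k)}$. Since $\phi(k)\ge\phi(K)$ and
$\rho(x/k)e^{-\phi(k)}\le e^{-y_K(x)}$,
\begin{equation}
\label{e:jumpa}
ka_k(x+kr)\le Ka_K(x)e^r+\Delta\,e^{r-y_K(x)} .
\end{equation}
Next, omitting the argument $x$, we have
\[
B_K-B_k\ge2K(b_K-b_k)\ge-2K(b_K-b_k)(e^{r/2}-1).
\]
Combining this with (\ref{e:Bstep}) for $J=k$ gives
\begin{align}
B_k(x+kr)&\le B_K+2Kb_K(e^{r/2}-1)+2\Delta b_k(e^{r/2}-1)\notag\\
&\le B_K+2Kb_K(e^{r/2}-1)
+\Delta\bigl(\kappa b_Ke^r+2h_k/\kappa^3\bigr).
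\label{e:jumpb}
\end{align}
The last step uses $2e^{r/2}\le\kappa e^r+1/\kappa$, $b_k\le b_K$ and
$b_k\le2h_k/\kappa^2$. Insert (\ref{e:jumpa}) and (\ref{e:jumpb}) in
(\ref{e:step}). The terms multiplied by $K$ are controlled by (\ref{e:A}),
and those multiplied by $\Delta$ by (\ref{e:B}). Thus
\[
V_t-V_{t-1}\le\Delta(1+4\kappa)+\frac{2\Delta h_k}{\kappa^3}
\le\Delta(1+4\kappa)+\frac2{\kappa^3}\sum_{j=K+1}^kh_j .
\]

Summing over the packs and now writing $K=K^{\max}_T$, we obtain
\[
V_T\le K(1+4\kappa)+\frac{4H}{\kappa^2}+\frac{2H}{\kappa^3}
\le K(1+4\kappa)+\frac{4H}{\kappa^3}.
\]
On the other hand, $\Psi_K\ge K\Psi'_K$ implies $V_T\ge\Lambda_T-c_T+K$.
Finally, $p_na_K(c_T-\Loss_T(\calE_n))\le1$, that is,
$c_T\le\Loss_T(\calE_n)+K\phi(K)+K\ln(1/p_n)$. These three inequalities prove
the lemma.
\end{proof}

\subsection{Prediction with Modified Weights}

The first algorithm changes only the weights of AAP-incremental. It works for
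every admissible $C$. Take $h_j=e^{-\phi(j)}$, and in line (6) predict by
(\ref{e:mix}) with the weights $w_n=p_n(\alpha_n+\beta_n)$.

\begin{theorem}
\label{t:plain}
Let $C$ be admissible for a learning rate $\eta$. Let $\phi\ge0$ be
non-decreasing with $H=\sum_je^{-\eta\phi(j)}<\infty$, and let
$\kappa\in(0,1/2]$. The algorithm with modified weights is order-independent
and, with $K=K^{\max}_T$, guarantees
\[
\Loss_T(\calS)\le C\left[\Loss_T(\calE_n)
+\frac K\eta\Bigl(\ln\frac1{p_n}+4\kappa\Bigr)+K\phi(K)
+\frac{4H}{\eta\kappa^3}\right].
\]
\end{theorem}

\begin{proof}
Charge the learner its loss divided by $C$. Then $\sum_nw_ne^{r_n}\le1$. This
implies (\ref{e:A}), because $2(e^{r/2}-1)\le e^r-1$. By (\ref{e:cover}) we
have $e^{-z_n}\le\kappa^2\beta_n$, so $e^{-z_n}+\kappa\beta_n\le\beta_n$ and
(\ref{e:B}) follows too. Apply Lemma~\ref{l:potential}.
\end{proof}

For instance, let $C=\eta=1$, $\kappa=1/2$ and
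$\phi(j)=\ln j+2\ln\ln(ej)$. Then $H\le2$, and the uniform prior gives
\begin{equation}
\label{e:explicit}
R^n_T\le K\bigl(\ln N+\ln K+2\ln\ln(eK)+2\bigr)+64 .
\end{equation}

\subsection{Prediction with Insurance}

When $h(y)$ is much smaller than $e^{-y}$, the game offers cheaper protection
than giving weight to a trailing expert. The next lemma buys this protection
for all experts at once.

\begin{lemma}
\label{l:subst}
Let the game be 1-mixable. Let $\alpha_n,\beta_n,z_n\ge0$ satisfy
$\sum_np_n(\alpha_n+\beta_n)=1$ and $h(z_n)\le\kappa^2\beta_n$ for all $n$.
Then for all $\gamma^1,\ldots,\gamma^N\in\Gamma$ there is $\gamma\in\Gamma$
such that $r_n=\lambda(\gamma,\omega)-\lambda(\gamma^n,\omega)$ satisfy
(\ref{e:A}) and (\ref{e:B}) for every $\omega$.
\end{lemma}

\begin{proof}
Write $g_n=\lambda(\gamma^n,\cdot)$. The left-hand side of (\ref{e:A}) is
continuous and strictly increasing in the learner's loss, and takes both
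signs. So there is a unique function $G$ on $\Omega$ such that
$X_n=e^{G-g_n}$ satisfy
\begin{equation}
\label{e:G}
\sum_np_n\bigl[\alpha_n(X_n-1)+2\beta_n(\sqrt{X_n}-1)\bigr]=0 .
\end{equation}
Since $2(\sqrt X-1)\le X-1$, we have $\sum_np_n(\alpha_n+\beta_n)X_n\ge1$.
Thus $G$ majorises a mixture of the $g_n$, and $G\in\Sigma$.

Put $Y_n=\kappa+(1-\kappa)X_n$ and $\theta_n=h(z_n)$. The function
$G-\ln Y_n$ is the mixture of $G$ and $g_n$ with weights $\kappa$ and
$1-\kappa$, so it belongs to $\Sigma$. Applying (\ref{e:modulus}) to $g=G$
and $g^*=G-\ln Y_n$ shows that
\[
\hat g_n=\min\{G-\theta_n\ln Y_n,\;G-\ln Y_n+z_n\}\in\Sigma .
\]
This superprediction satisfies
\begin{equation}
\label{e:hat}
e^{G-\hat g_n}\ge1+\theta_n\ln Y_n,\qquad
e^{-\hat g_n}\ge(1-\kappa)e^{-g_n-z_n}.
\end{equation}

Let $d_n=\beta_n-(1-\kappa)\theta_n/\kappa$. Then
$(1-\kappa)\beta_n\le d_n\le\beta_n$. Give $g_n$ the weight
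$p_n(\alpha_n+d_n)$ and give $\hat g_n$ the weight $p_n/\kappa$. The total
weight $Z$ is at most $1+1/\kappa$. By mixability there is $\gamma$ with
\begin{equation}
\label{e:final}
Ze^{-\lambda(\gamma,\cdot)}\ge
\sum_np_n\Bigl[(\alpha_n+d_n)e^{-g_n}+\frac1\kappa e^{-\hat g_n}\Bigr].
\end{equation}
The second inequality in (\ref{e:hat}) now gives
\[
\sum_np_n\bigl(\kappa\beta_n+e^{-z_n}\bigr)e^{r_n}
\le\frac{\kappa Z}{1-\kappa}\le\frac{1+\kappa}{1-\kappa}\le1+4\kappa,
\]
which is (\ref{e:B}).

To prove (\ref{e:A}), multiply (\ref{e:final}) by $e^G$, subtract $Z$ and use
the first inequality in (\ref{e:hat}). As $Y_n-1=(1-\kappa)(X_n-1)$, the
result is
\begin{equation}
\label{e:gap}
Z\bigl(e^{G-\lambda(\gamma,\cdot)}-1\bigr)\ge
\sum_np_n\Bigl[(\alpha_n+\beta_n)(X_n-1)
-\frac{\theta_n}\kappa(Y_n-1-\ln Y_n)\Bigr].
\end{equation}
By the Cauchy--Schwarz inequality,
$(1+\sqrt{X_n})^2\le Y_n/(\kappa(1-\kappa))$. Together with
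$\ln Y\ge1-1/Y$, this yields
\[
Y_n-1-\ln Y_n\le\frac{(1-\kappa)^2(X_n-1)^2}{Y_n}
\le\frac{(\sqrt{X_n}-1)^2}\kappa .
\]
So the term subtracted in (\ref{e:gap}) is at most
$\beta_n(\sqrt{X_n}-1)^2$. Since $X-1-(\sqrt X-1)^2=2(\sqrt X-1)$, the
right-hand side of (\ref{e:gap}) is at least the left-hand side of
(\ref{e:G}), which is zero. Hence $\lambda(\gamma,\cdot)\le G$, and
(\ref{e:A}) holds.
\end{proof}

The algorithm with insurance takes $h_j=h(\phi(j))$ and uses
Lemma~\ref{l:subst} in line (6).

\begin{theorem}
\label{t:upper}
Let $\phi\ge0$ be non-decreasing with $H=\sum_jh(\phi(j))<\infty$, and let
$\kappa\in(0,1/2]$. The algorithm with insurance is order-independent and,
with $K=K^{\max}_T$, guarantees
\[
\Loss_T(\calS)\le\Loss_T(\calE_n)
+\frac K\eta\Bigl(\ln\frac1{p_n}+4\kappa\Bigr)+K\phi(K)
+\frac{4H}{\eta\kappa^3}.
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{l:modulus} and (\ref{e:cover}), for all $x$ and all $j\ge K$,
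\[
h\bigl(\phi(j)-\ln\rho(x/j)\bigr)\le h_j\,\rho(x/j)\le\kappa^2b_K(x).
\]
Right-continuity of $h$ gives $h(y_K(x))\le\kappa^2b_K(x)$. So
Lemma~\ref{l:subst} applies on every item, and Lemma~\ref{l:potential} gives
the bound.
\end{proof}

\section{A Lower Bound}
\label{s:lower}

Call a pack \emph{uniform} if all its items are identical. We first show
that, on such packs, an order-independent learner gains nothing from
counting the items.

\begin{lemma}
\label{l:blind}
For every order-independent strategy $\calS$ there is a strategy $\calS'$ for
sequences of uniform packs with two properties. It repeats its first
prediction throughout each pack, and its loss on each pack is at most that of
$\calS$.
\end{lemma}

\begin{proof}
Fix the past packs and a vector of experts' predictions. Let $g_k$ be the
loss function of the $k$th prediction that $\calS$ makes when this vector is
repeated. Take a pack of $k\ge2$ such items, with first outcome $\omega$ and
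last outcome $\omega'$, and swap these two items. Order-independence gives
\[
g_1(\omega)+g_k(\omega')=g_1(\omega')+g_k(\omega).
\]
Hence $g_k=g_1-s_k$ for a constant $s_k$, with $s_1=0$. Losses are
non-negative, so $s=\sup_ks_k$ is finite. By closedness, $g_1-s\in\Sigma$.
Let $\calS'$ use a prediction whose loss function is at most $g_1-s$.
\end{proof}

Applying Proposition~\ref{p:watkins} to $\calS'$ on uniform packs of size $K$
shows that $f(K)\ge K\ln N/\eta$ for every $f$ attainable for $N\ge2$
experts. In particular, the function $\phi_f$ in the next theorem is
non-negative.

\begin{theorem}
\label{t:lower}
Let $f$ be attainable for $N=N_1+N_2$ experts, where $N_1,N_2\ge1$, and put
\[
\phi_f(K)=\inf_{j\ge K}\frac{f(j)}j-\frac{\ln N_2}\eta .
\]
Then for every $\delta>0$,
\[
\delta\sum_{K=1}^\infty h\bigl(\phi_f(K)+\delta\bigr)
\le f(1)-\frac{\ln N_1}\eta .
\]
\end{theorem}

\begin{proof}
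Take a strategy attaining $f$ and replace it by $\calS'$ from
Lemma~\ref{l:blind}. Nature will use only uniform packs. Split the experts
into groups of sizes $N_1$ and $N_2$, and put $f_i(K)=f(K)-K\ln N_i/\eta$.

Consider a history in which the experts within each group have always agreed
and the maximum pack size is $K$. The regrets $R_1,R_2$ against the two
groups satisfy
\begin{equation}
\label{e:reserve}
R_i\le f_i(K),\qquad i=1,2.
\end{equation}
Indeed, nature may continue with uniform packs of size $K$, with the experts
of group $i$ acting separately and the rest copying one of them. By
Proposition~\ref{p:watkins}, it can raise the regret against some member of
group $i$ by any amount less than $K\ln N_i/\eta$.

Let $\calR$ be the set of pairs $(R_1,R_2)$ produced by such histories with
packs of size one, including the empty history. For $\eps\in(0,1)$ put
\[
m(\eps)=\sup_{R\in\calR}\bigl[(1-\eps)R_1+\eps R_2\bigr].
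\]
This function is convex, and $0\le m(\eps)\le(1-\eps)f_1(1)+\eps f_2(1)$.
Both coordinates are bounded above on $\calR$, so the supremum is attained at
some point $R(\eps)$ of the closure of $\calR$. Let
$D(\eps)=R_1(\eps)-R_2(\eps)$. Then $-D(\eps)$ is a subgradient of $m$ at
$\eps$. It follows that $D$ is non-increasing and
\begin{equation}
\label{e:area}
\int_0^1\max\bigl(D(\eps),0\bigr)\,d\eps\le m(0+)-\inf m\le f_1(1).
\end{equation}

We claim that
\begin{equation}
\label{e:claim}
D(\eps)\le\delta K\quad\text{implies}\quad
h\bigl(\phi_f(K)+\delta\bigr)\le\eps .
\end{equation}
Suppose that $D(\eps)\le\delta K$. Then
$R_2(\eps)=m(\eps)-(1-\eps)D(\eps)\ge-\delta K$. Fix $j\ge K$ and two
predictions with loss functions $g$ and $g^*$. After a history producing
$R\in\calR$, let the first group make the first prediction and the second
group the second. Let $\gamma$ be the reply of $\calS'$.

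The pack may end after one item, with any outcome. By the definition of $m$,
\[
\lambda(\gamma,\cdot)\le(1-\eps)g+\eps g^*
+m(\eps)-(1-\eps)R_1-\eps R_2 .
\]
The pack may also end after $j$ items, with any common outcome. By
(\ref{e:reserve}),
\[
\lambda(\gamma,\cdot)\le g^*+\frac{f_2(j)-R_2}j .
\]
So the minimum of the two right-hand sides is a superprediction. Let
$R\to R(\eps)$. By closedness and the inequality $-R_2(\eps)/j\le\delta$,
\[
\min\Bigl\{(1-\eps)g+\eps g^*,\;g^*+\frac{f_2(j)}j+\delta\Bigr\}\in\Sigma .
\]
Closedness also allows us to take the infimum over $j\ge K$. Since $g$ and
$g^*$ were arbitrary, (\ref{e:claim}) follows.

By (\ref{e:claim}), the set $\{\eps:D(\eps)>\delta K\}$ has measure at least
$h(\phi_f(K)+\delta)$. The sum of these measures over $K\ge1$, multiplied by
$\delta$, is at most the integral in (\ref{e:area}).
\end{proof}

The two bounds combine into the criterion.

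\begin{theorem}
\label{t:main}
Let $\phi:\{1,2,\ldots\}\to[0,+\infty)$ be non-decreasing. The following
statements are equivalent.
\begin{enumerate}
\item For every $\delta>0$ we have
$\sum_{K=1}^\infty h(\phi(K)+\delta)<\infty$.
\item For every $\delta>0$ there is a constant $A$ such that, for all $N$,
the bound
\begin{equation}
\label{e:shape}
K\Bigl(\frac{\ln N}\eta+\phi(K)+\delta\Bigr)+A
\end{equation}
is attainable for $N$ experts.
\item For every $\delta>0$ there are arbitrarily large $N$ for which
(\ref{e:shape}) is attainable with some $A$, which may depend on $N$.
\end{enumerate}
\end{theorem}

\begin{proof}
To deduce 2 from 1, apply Theorem~\ref{t:upper} with the uniform prior, the
function $\phi+\delta/2$ and $\kappa=\min(1/2,\eta\delta/8)$. Clearly 2
implies 3.

Assume 3 and fix $\delta$. Choose $N\ge2$ such that
$\ln(N/(N-1))\le\eta\delta$ and some $f$ of the form (\ref{e:shape}) is
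attainable. With $N_1=1$ and $N_2=N-1$ we have
$\phi_f(K)\le\phi(K)+2\delta+A/K$. This is at most $\phi(K)+3\delta$ for
large $K$. By Theorem~\ref{t:lower}, the series $\sum_Kh(\phi(K)+4\delta)$
converges. As $\delta$ was arbitrary, 1 holds.
\end{proof}

The choice $\phi=0$ never satisfies these conditions. If $h(0)$ were zero,
$\Sigma$ would be closed under minima and the game would be mixable at every
rate. So $h(0)>0$, and by right-continuity $h(\delta)>0$ for some $\delta>0$.

\section{Examples}
\label{s:examples}

\subsection{Logarithmic Loss}

Let $\Omega$ be a finite set with at least two elements, let $\Gamma$ consist
of the positive distributions on $\Omega$, and let
$\lambda(\gamma,\omega)=-\ln\gamma(\omega)$. Here $\eta=1$.

We show that $h(y)=e^{-y}$. Lemma~\ref{l:modulus} gives one inequality. For
the other, let $g^*$ and $g$ be the loss functions of distributions that give
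a fixed outcome probabilities $q$ and $q^2$, respectively, and spread the
remaining mass evenly. A prediction witnessing (\ref{e:modulus}) gives the
fixed outcome probability at least $qe^{-y}$. It gives the other outcomes
total probability at least $(1-q^2)^{1-\eps}(1-q)^\eps=1-\eps q+O(q^2)$.
Letting $q\to0$ shows that $\eps\ge e^{-y}$.

\begin{corollary}
\label{c:log}
Consider the logarithmic loss with $N\ge2$ experts. For a function $f\ge0$
put $\psi(K)=\inf_{j\ge K}f(j)/j$. Then $f+A$ is attainable for some constant
$A$ if and only if
\[
\sum_{K=1}^\infty e^{-\psi(K)}<\infty .
\]
\end{corollary}

\begin{proof}
If $f+A$ is attainable, we may assume $A\ge0$. Then $\phi_{f+A}\le\psi+A$,
and Theorem~\ref{t:lower} shows that the series converges.

Conversely, if the series converges, then $\psi(K)\to\infty$. Apply
Theorem~\ref{t:plain} with the uniform prior, $\kappa=1/2$ and
$\phi=\max(\psi-\ln N-2,0)$. For all but finitely many $K$ the resulting
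bound is $K\psi(K)+32H\le f(K)+32H$. The exceptions are absorbed in $A$.
\end{proof}

Thus $K\ln K+(1+\eps)K\ln\ln(eK)+O(1)$ is attainable for every $\eps>0$,
while $K\ln K+K\ln\ln(eK)+O(K)$ is not.

The terms $K\ln N$ and $K\ln K$ in (\ref{e:explicit}) must be paid together,
even with two outcomes. Suppose that $f$ is attainable and
$f(1)\le\ln N+A$. Apply Theorem~\ref{t:lower} with $N_1=\lfloor N/2\rfloor$,
$N_2=\lceil N/2\rceil$ and $\delta=1$. Since $\phi_f$ is non-decreasing, the
first $K$ terms of the series give $Ke^{-\phi_f(K)-1}\le A+\ln3$. Hence, for
all $N\ge2$ and all $K$,
\[
f(K)\ge K\bigl(\ln N+\ln K-\ln(2e(A+\ln3))\bigr).
\]

\subsection{Square Loss}

Let $\Omega=\Gamma=[0,W]$ and $\lambda(\gamma,\omega)=(\gamma-\omega)^2$. This
is the game used for house prices in \cite{ABDK}, and $\eta=2/W^2$
\cite{Vov01}.

No loss exceeds $W^2$, so $h(y)=0$ for $y\ge W^2$. For $y<W^2$, let $g$ and
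$g^*$ be the loss functions of the predictions $0$ and $W$. Then
(\ref{e:modulus}) with $\eps=0$ requires a prediction that loses nothing on
the outcome $0$ and less than $W^2$ on the outcome $W$. There is none, so
$h(y)>0$.

\begin{corollary}
For the square loss with $N\ge2$ experts, the bound
$KW^2(\frac12\ln N+1+\delta)$ is attainable for every $\delta>0$. Every
attainable $f$ satisfies
\[
\liminf_{K\to\infty}\frac{f(K)}K\ge W^2\Bigl(\frac12\ln(N-1)+1\Bigr).
\]
\end{corollary}

\begin{proof}
For the first claim use Theorem~\ref{t:upper} with $\phi\equiv W^2$, for
which $H=0$. If the second claim failed, then with $N_2=N-1$ we would have
$\sup_K\phi_f(K)<W^2$. The series in Theorem~\ref{t:lower} would then diverge
for small $\delta$.
\end{proof}

In particular, the bound $\frac12KW^2\ln N$ is unattainable for every
$N\ge2$. For large $N$, not knowing the pack size costs as much as
multiplying the number of experts by $e^2$.

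\subsection{Intermediate Games}

Fix $\alpha>1$. Let $\Omega=\{0,1\}$, $\Gamma=[1,+\infty)$,
$\lambda(\gamma,1)=\gamma$ and
$\lambda(\gamma,0)=F(\gamma)=e^{-\gamma^\alpha}$. The set of superpredictions
is closed. The game is $\eta$-mixable when the curve
$(e^{-\eta\gamma},e^{-\eta F(\gamma)})$ is concave, that is, when
$F''\ge\eta|F'|(1+|F'|)$. We have $F''/|F'|\ge1$ and $|F'|\le\alpha/e$, with
equalities at $\gamma=1$. Thus $\eta=1/(1+\alpha/e)$.

For $y\ge1$ the modulus is
\[
h(y)=\frac{F(1+y)}{F(1)}=e^{1-(1+y)^\alpha}.
\]
To see that no smaller $\eps$ works, apply (\ref{e:modulus}) to the
predictions $\gamma^*=1$ and $\gamma\to\infty$. A witness is at most $1+y$,
so in the limit $F(1+y)\le\eps F(1)$.

Conversely, let $\eps$ have the stated value. Given $\gamma$ and $\gamma^*$,
define $\gamma'$ by $F(\gamma')=(1-\eps)F(\gamma)+\eps F(\gamma^*)$. As $F$
is convex and decreasing, $\gamma'\le(1-\eps)\gamma+\eps\gamma^*$. As $\ln F$
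is concave, $F(\gamma')\ge\eps F(\gamma^*)\ge F(\gamma^*+y)$, and so
$\gamma'\le\gamma^*+y$. Finally, $F(\gamma')\le1\le y$. Hence $\gamma'$
witnesses (\ref{e:modulus}).

It follows that $\phi(K)=\max((\ln K)^{1/\alpha}-s,0)$ satisfies the
conditions of Theorem~\ref{t:main} if and only if $s\le1$. In this game the
algorithm with insurance pays about $K(\ln K)^{1/\alpha}$, whereas the extra
term in Theorem~\ref{t:plain} is at least of order $K\ln K$.

\subsection{Conclusion}

A learner can have any two of three properties: the regret $K\ln N/\eta$,
independence of the order within packs, and no need to know pack sizes in
advance. If it keeps the last two, the additional regret is determined by the
insurance modulus of the game.

For a fixed $N$ and a general mixable game, our bounds leave a gap between
$\ln(N-1)$ and $\ln N$ in the coefficient of $K/\eta$. For non-mixable games
we have proved only the upper bound of Theorem~\ref{t:plain}.

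\begin{thebibliography}{ABDK17}

\bibitem[AB09]{AB}
J.-Y. Audibert and S. Bubeck.
Minimax policies for adversarial and stochastic bandits.
In \emph{COLT}, 2009.

\bibitem[ABDK17]{ABDK}
D. Adamskiy, T. Bellotti, R. Dzhamtyrova, and Y. Kalnishkan.
Aggregating Algorithm for prediction of packs.
arXiv:1710.08114, 2017.
A later version appeared in \emph{Machine Learning}, 108:1231--1260, 2019.

\bibitem[CB17]{CB}
A. Cutkosky and K. Boahen.
Online learning without prior information.
In \emph{COLT}, 2017.

\bibitem[Cut19]{Cut}
A. Cutkosky.
Artificial constraints and hints for unbounded online learning.
In \emph{COLT}, 2019.

\bibitem[JGS13]{JGS}
P. Joulani, A. Gy\"orgy, and C. Szepesv\'ari.
Online learning under delayed feedback.
In \emph{ICML}, 2013.

\bibitem[KvE15]{KE}
W. M. Koolen and T. van Erven.
Second-order quantile methods for experts and combinatorial games.
In \emph{COLT}, 2015.

\bibitem[MKvE19]{MKE}
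Z. Mhammedi, W. M. Koolen, and T. van Erven.
Lipschitz adaptivity with multiple learning rates in online learning.
In \emph{COLT}, 2019.

\bibitem[QW26]{QW}
M. Qiao and K. Wu.
Adversarially batched online learning.
arXiv:2611.17500, 2026.

\bibitem[Vov90]{Vov90}
V. Vovk.
Aggregating strategies.
In \emph{COLT}, 1990.

\bibitem[Vov98]{Vov98}
V. Vovk.
A game of prediction with expert advice.
\emph{Journal of Computer and System Sciences}, 56:153--173, 1998.

\bibitem[Vov01]{Vov01}
V. Vovk.
Competitive on-line statistics.
\emph{International Statistical Review}, 69:213--248, 2001.

\bibitem[VZ09]{VZ}
V. Vovk and F. Zhdanov.
Prediction with expert advice for the Brier game.
\emph{Journal of Machine Learning Research}, 10:2445--2471, 2009.
arXiv:0710.0485.

\bibitem[WO02]{WO}
M. J. Weinberger and E. Ordentlich.
On delayed prediction of individual sequences.
\emph{IEEE Transactions on Information Theory}, 48:1959--1976, 2002.

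\end{thebibliography}
\end{document}
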